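\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Inverse-Inverse Reinforcement Learning. The Exact Cost of Hiding a Strategy from Every Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In inverse-inverse reinforcement learning (I-IRL), a decision maker violates its budget constraint slightly in order to hide that constraint from an adversary who controls its utility. Existing schemes lower the margin of one revealed preference test. {\em How large an estimation error can a given violation force on an adversary who knows the scheme and may use any estimator?} We give four results for monotone, convex, homogeneous budgets. First, we construct an IRL algorithm that tolerates sub-optimal responses, and show that shifting budget thresholds, as in the original I-IRL scheme, forces no error in the long run. Second, we solve the masking problem exactly. With private thresholds and root mean square relative violation $\eps$, the minimax error in the log cost ratio of two resources converges to
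\[
R(\eps)=\min_{n\ge2}\Big\{(n-1)\log(1+\eps)+n\log\sec\frac{\pi}{2n}\Big\},
\]
for every $\eps>0$ and in every dimension. An explicit causal scheme attains this value with no loss of utility, and $R(\eps)\sim\pi\sqrt{\eps/2}$. Third, we find the sharp constant of this square-root law near any given smooth, curved budget. Fourth, we determine how long masking lasts when the thresholds are bounded and fixed in advance. A radar example illustrates the results.
\end{abstract}

\section{Introduction}
Consider a decision maker that maximizes a utility $u_k$ subject to a budget constraint $g(\beta)\le\gamma_k$ at times $k=1,\dots,K$. An adversary chooses the utilities, records the responses, and uses inverse reinforcement learning (IRL) to estimate the budget $g$, which is the decision maker's strategy. Pattanayak, Krishnamurthy and Berry \cite{PKB22} introduced the problem of hiding $g$ and named it inverse IRL (I-IRL). Their main theorem prescribes the least squares change in the thresholds $\gamma_k$ that lowers, by a given fraction, the margin with which $g$ passes a revealed preference test.

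That theorem does not evaluate the optimal violation, and it does not bound the adversary's error. It also assumes that the adversary uses one particular test. This paper answers the question behind it: {\em What is the smallest budget violation that forces a prescribed error on every IRL algorithm, and which responses achieve it?}

{\em Outline and Main Results.} Sec.~\ref{sec:back} sets up the model and gives two IRL algorithms. Proposition~\ref{prop:margin} shows that the scheme of \cite{PKB22} can be undone, however large its violation. Theorem~\ref{thm:irl} limits what any causal scheme can hide. Sec.~\ref{sec:iirl} contains our main result, Theorem~\ref{thm:main}, which gives a scheme that meets this limit exactly. Theorem~\ref{thm:local} gives the asymptotically optimal masking of a given smooth budget, and Theorem~\ref{thm:finite} is a finite sample result for exogenous thresholds. Sec.~\ref{sec:radar} applies the results to a cognitive radar. The proofs are in the appendix.

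\noindent{\bf Related Work.} The closest works are \cite{PKB22} and its sequel \cite{PKB23}; see also \cite{Kri25}. The sequel optimizes over responses instead of thresholds. It keeps the margin criterion, assumes an adversary unaware of the masking, and computes a local optimum numerically. For Markov decision processes, \cite{JKR24} masks a sensing plan by reducing Fisher information, and \cite{LYMM21,CVP24} design deceptive policies that protect a reward. We know of no earlier masking guarantee for budgets that has a matching converse.

Several of our ingredients are classical. Our measure of inefficiency is a version of Afriat's index \cite{Afr73}. Chains of cost ratios are the standard tool for homothetic revealed preference \cite{Var83}, and \cite{KS15,HH19} use them with imperfectly efficient choices. Our extremal budgets are chain constructions of this kind, like Rockafellar's \cite[Sec.~24]{Roc70}. That a first order deviation has a second order cost is the idea of \cite{AY85}, and Chetty \cite{Che12} derives square-root bounds on elasticities from it. Deceiving a learner by imitating another type appears in \cite{Gan19}. The planar case of Lutwak's affine isoperimetric inequality \cite{Lut96} suggested to us that the Euclidean norm should be extremal. Lemma~\ref{lem:block} combines iterate averaging \cite{PJ92} with a telescoping argument like those used for calibration \cite{KF08}. Our contribution is the exact value of the masking game, the strategies that attain it, and its local and finite sample forms.

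\section{Background. Revealed Preference for Adversarial IRL}\label{sec:back}

\subsection{Budgets, Probes and Violation}
Let $m\ge2$. A {\em budget} is a function $g:\reals^m_+\to\reals_+$ that is nondecreasing, convex, positively homogeneous of degree one, and positive away from $0$. Let $\G$ be the set of budgets. It contains the linear budgets and the $\ell_p$ norms ($p\geq 1$), the two forms used in the examples of \cite{PKB22,PKB23}. The formulation in \cite{PKB22} allows general monotone $g$. We assume homogeneity because, without some link between the level sets of $g$, even optimal responses say nothing about levels that the thresholds do not visit.

A {\em probe} is a continuous, nondecreasing, quasi-concave utility $u:\reals^m_+\to\reals$ that strictly increases when all coordinates increase. At time $k$ the adversary chooses a probe $u_k$, the decision maker privately learns a threshold $\gamma_k>0$, and it transmits a response $\beta_k\in\reals^m_+$. Both parties may randomize and use the past; all rules are assumed measurable. Define
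\begin{align*}
u_k^*&=\max\{u_k(x):g(x)\le\gamma_k\},\\
c_g(u,\beta)&=\min\{g(x):u(x)\ge u(\beta)\}.
\end{align*}
Thus $u_k^*$ is the naive (optimal) utility, and $c_g(u,\beta)$ is the least cost of the utility that $\beta$ delivers. Continuity and monotonicity give
\begin{equation}\label{eq:dual}
u_k(\beta)=u_k^*\iff c_g(u_k,\beta)=\gamma_k .
\end{equation}
With $c_k=c_g(u_k,\beta_k)$, the {\em inefficiency} and the {\em violation} of the response are
\begin{equation}\label{eq:viol}
\rho_k=\frac{g(\beta_k)}{c_k},\qquad
v_k=\frac{\max\{\gamma_k,g(\beta_k)\}}{\min\{\gamma_k,c_k\}}-1 .
\end{equation}
Both are infinite if $c_k=0$. The violation charges for overspending and for lost utility, and $1\le\rho_k\le1+v_k$.

Since the thresholds are private, the data determine $g$ at most up to scale. We therefore fix $a,b\in\reals^m_+$ and ask the adversary to estimate the log cost ratio
\[
\theta(g)=\log\big(g(b)/g(a)\big).
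\]
Any reconstruction $\hat g$ yields the estimate $\theta(\hat g)$, so lower bounds for $\theta$ also apply to reconstructions of $g$. We take $a,b$ to be Euclidean unit vectors with disjoint supports, such as two coordinate vectors. Proposition~\ref{prop:margin} and Theorems~\ref{thm:irl} and~\ref{thm:local} hold for any nonzero $a,b$. Write $\G_B=\{g\in\G:|\theta(g)|\le B\}$.

\subsection{Adversarial IRL against Threshold Masking}
The test in \cite[Theorem 2]{PKB22}, a variant of Afriat's theorem \cite{Afr67}, asks whether the responses are optimal for some budget and some thresholds. The I-IRL scheme of \cite[Theorem 3]{PKB22} transmits
\begin{equation}\label{eq:old}
\beta_k\in\argmax\{u_k(x):g(x)\le\tilde\gamma_k\}.
\end{equation}
The shifted thresholds minimize $\sum_k(\tilde\gamma_k-\gamma_k)^2$, subject to a reduction of the test's margin by a fraction $\eta$. For \eqref{eq:old} we have $v_k=|\tilde\gamma_k-\gamma_k|/\min\{\tilde\gamma_k,\gamma_k\}$, so $\sum_kv_k^2$ is the same objective in relative units. However, $\rho_k=1$ for all $k$, and the adversary can exploit this.

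For $t\in\reals$, define the concave, homogeneous probe
\begin{equation}\label{eq:probe}
u^t(\beta)=\max\{x_1+e^tx_2:\ x\in\reals^2_+,\ x_1a+x_2b\le\beta\}.
\end{equation}
It is linear when $a,b$ are coordinate vectors. Given a response $\beta$, the adversary picks a maximizer $x$ in \eqref{eq:probe} and records the {\em share} $s=e^tx_2/u^t(\beta)\in[0,1]$. (Put $s=0$ if $u^t(\beta)=0$.)

\begin{proposition}[Threshold masking fails]\label{prop:margin}
Let $K\ge2$, $\delta=2\log K/K$ and $t_k=k\delta-\log K$. Suppose the responses to $u^{t_1},\dots,u^{t_K}$ have the form \eqref{eq:old}, with any positive $\tilde\gamma_k$, and have shares $s_k$. Then
\[
\Big|\log K-\delta\sum_{k=1}^Ks_k-\theta(g)\Big|\le\frac{2\log K+e^{|\theta(g)|}}{K}.
\]
\end{proposition}

These probes are fixed in advance, so the proposition covers the batch scheme of \cite{PKB22} for every $\eta$. To hide $g$, the responses must be inefficient.

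\subsection{Adversarial IRL against Arbitrary Responses}
For a target share $\sigma\in(0,1)$, a {\em block} of length $M$ uses the probes $u^{t_1},\dots,u^{t_M}$ and returns $\tau$, where
\begin{equation}\label{eq:block}
t_1=0,\quad t_{k+1}=t_k+\frac{\sigma-s_k}{\sqrt M},\quad \tau=\frac1M\sum_{k=1}^Mt_k .
\end{equation}
Fix an integer $n\ge2$. The adversary runs $n-1$ blocks of length $M=\lfloor K/(n-1)\rfloor$, with targets $\sigma_i=\sin^2(i\pi/2n)$, and obtains $\tau_1,\dots,\tau_{n-1}$. Any remaining probes are ignored. With $d_i=\tau_{i+1}-\tau_i$ and $H(s,d)=\log(1-s+se^d)$, its estimate is
\begin{equation}\label{eq:est}
\hat\theta=\tau_{n-1}+\frac12\sum_{i=1}^{n-2}\big[H(\sigma_{i+1},-d_i)-H(\sigma_i,d_i)\big].
\end{equation}

\begin{theorem}[IRL from inefficient responses]\label{thm:irl}
There is a constant $C=C(n,B)$ such that, for $K\ge C$, every $g\in\G_B$ and every response sequence,
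\[
|\hat\theta-\theta(g)|\le(n-1)\log\bar\rho+n\log\sec\frac{\pi}{2n}+\frac{C\log K}{\sqrt K},
\]
where $\bar\rho=\frac1K\sum_k\rho_k$.
\end{theorem}

The bound holds on every sample path, needs no smoothness of $g$, and does not depend on $m$. It involves only the mean inefficiency, so the decision maker gains nothing by saving its violation for a few critical times.

\section{Inverse IRL (I-IRL) for Masking Strategy from Every Adversary}\label{sec:iirl}
A {\em scheme} chooses $\beta_k$ from $g$, $u_k$, $\gamma_k$, the past, and private randomness. It is {\em $\eps$-admissible} if
\begin{equation}\label{eq:adm}
\E\Big[\frac1K\sum_{k=1}^Kv_k^2\Big]\le\eps^2
\end{equation}
for all budgets, adversaries and thresholds. For a class $\mathcal H\subset\G$, the {\em masking value} is
\begin{equation}\label{eq:value}
V_K(\mathcal H,\eps)=\sup_{\rm scheme}\ \inf_{\rm adversary}\ \sup_{g\in\mathcal H,\,\gamma}\E|\hat\theta-\theta(g)|,
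\end{equation}
where the scheme ranges over $\eps$-admissible schemes. The adversary knows $\mathcal H$ and the scheme. The revealed preference test assumes nothing about the thresholds, and neither does \eqref{eq:value}: $\gamma_k$ may be any function of the past and of $u_k$. Sec.~\ref{sec:finite} treats thresholds fixed in advance.

\subsection{Main Result. Optimal I-IRL against Adversarial IRL}
The decision maker will behave as an exact optimizer of a different budget $h$, which we call its {\em cover}. Call $(x,p)$ a {\em supporting pair} of $h$ if $x,p\in\reals_+^m$, $p'x=h(x)>0$, and $p'y\le h(y)$ for all $y\in\reals_+^m$.

\begin{definition}
A budget $g$ {\em imitates} a budget $h$ with factor $\lambda$ if, for all supporting pairs $(x,p)$ of $h$ and all $y\in\reals^m_+$,
\begin{equation}\label{eq:imit}
g(x)\,p'y\le\lambda\,g(y)\,p'x .
\end{equation}
\end{definition}

The I-IRL response is the cheapest way, as judged by the cover, of reaching the naive utility:
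\begin{equation}\label{eq:scheme}
\tilde\beta_k=\argmin\{h(\beta):u_k(\beta)\ge u_k^*\}.
\end{equation}
Ties are broken by least Euclidean norm. Given $u_k^*$, this is one convex program, and it does not involve future probes. A budget that does not imitate $h$ responds naively.

\begin{theorem}[Optimal I-IRL for masking strategy]\label{thm:main}
Let $\eps>0$ and
\begin{equation}\label{eq:R}
R(\eps)=\min_{n\ge2}\Big\{(n-1)\log(1+\eps)+n\log\sec\frac{\pi}{2n}\Big\}.
\end{equation}
\begin{enumerate}
\item[(a)] Suppose $g$ imitates $h$ with factor $1+\eps$. Then the responses \eqref{eq:scheme} satisfy $u_k(\tilde\beta_k)=u_k^*$ and $v_k\le\eps$ at every time. Every other budget that imitates $h$ with this factor produces the same responses for suitable thresholds.
\item[(b)] For $B\ge R(\eps)$, there is $C=C(\eps,B)$ such that
\begin{equation}\label{eq:main}
R(\eps)\le V_K(\G_B,\eps)\le R(\eps)+\frac{C\log K}{\sqrt K}.
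\end{equation}
The upper bound holds for $K\ge C$. The lower bound holds for all $K$ and is achieved by \eqref{eq:scheme} with $h(\beta)=\|\beta\|_2$.
\item[(c)] For $0<r\le B$, the smallest violation $\eps$ for which $\liminf_KV_K(\G_B,\eps)\ge r$ is
\begin{equation}\label{eq:cost}
\eps^*(r)=\max_{n\ge2}\Big(e^r\cos^n\frac{\pi}{2n}\Big)^{1/(n-1)}-1 .
\end{equation}
\end{enumerate}
\end{theorem}

\noindent{\em Discussion.} Since $n\log\sec(\pi/2n)=\pi^2/(8n)+O(n^{-3})$, we have
\[
R(\eps)=\pi\sqrt{\eps/2}+O(\eps),\qquad \eps^*(r)\sim 2r^2/\pi^2
\]
for small $\eps$ and $r$. For example, $R(0.01)\approx0.212$. With $1\%$ overspending, no adversary can guarantee to find the cost ratio to within a factor $1.23$. The scheme \eqref{eq:old} forces zero limiting error at any level of violation.

The two sides of \eqref{eq:main} hold under different demands on the scheme. The lower bound uses a deterministic scheme that keeps the full naive utility and bounds the violation at each time. The upper bound covers all randomized causal schemes that satisfy only the average constraint \eqref{eq:adm}. The thresholds used in the lower bound lie in $[e^{-R(\eps)},1]$, and against a deterministic adversary they form a fixed sequence.

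If overspending is impossible, the decision maker can run \eqref{eq:scheme} with threshold $\gamma_k/(1+\eps)$. Then $g(\tilde\beta_k)\le\gamma_k$ and $v_k=\eps$, and the masking value is unchanged.

\subsection{I-IRL for a Given Budget}
The value in Theorem~\ref{thm:main} is a worst case over budgets. We now ask how well a particular budget $g_0$ can be hidden. Call $g_0\in\G$ {\em regular} if it is $C^2$ on $\reals^m_+\setminus\{0\}$ up to the boundary, with positive partial derivatives and a Hessian of rank $m-1$. Then
\begin{equation}\label{eq:metric}
|z|_x^2=z'\nabla^2g_0(x)z/g_0(x)
\end{equation}
is a Riemannian metric on the simplex $\Delta=\{x\ge0:\one'x=1\}$. It is the centro-affine metric of the surface $\{g_0=1\}$. Let $\Omega$ be the distance in this metric between $a/\one'a$ and $b/\one'b$, and let
\[
\N_r=\{g\in\G:e^{-r}g_0\le g\le e^rg_0\}.
\]

\begin{theorem}[Optimal I-IRL near a given budget]\label{thm:local}
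Let $g_0$ be regular and $\delta>0$. For all sufficiently small $r>0$ there is $\eps_0>0$ such that the following hold for $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(a)] There are $h,g_1\in\N_r$ such that $g_0$ and $g_1$ both imitate $h$ with factor $1+\eps$, and
\[
\theta(h)-\theta(g_0)=\theta(g_1)-\theta(h)\ge(\Omega-\delta)\sqrt{2\eps}.
\]
Hence $V_K(\N_r,\eps)\ge(\Omega-\delta)\sqrt{2\eps}$ for all $K$.
\item[(b)] $\limsup_KV_K(\N_r,\eps)\le(\Omega+\delta)\sqrt{2\eps}$.
\end{enumerate}
\end{theorem}

Part (a) also settles the case of an adversary who is unaware of the masking, as in \cite{PKB22,PKB23}. The data are exactly optimal for $h$, so the algorithm of Proposition~\ref{prop:margin} converges to the wrong value $\theta(h)$. On those probes, for $\delta<\Omega$ and large $K$, the true budget does not rationalize the data for any thresholds. Under \eqref{eq:old} it always does.

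The square-root law needs curved budgets and quasi-concave probes. Without either one, masking is of first order, and we determine it within a factor of two.

\begin{proposition}[First order masking]\label{prop:first}
Let $B\ge\log(1+\eps)$. Suppose that either $\G_B$ is replaced by its linear members, or probes need not be quasi-concave. Then the masking value satisfies
\[
\log(1+\eps)\le V_K\le\log(1+2\eps)+O(\log K/\sqrt K).
\]
The lower bound holds even if the thresholds are fixed and known to the adversary.
\end{proposition}

\subsection{Finite Sample Complexity for I-IRL}\label{sec:finite}
If the thresholds are bounded and unrelated to the probes, the adversary can average them out, and the size of the response starts to leak information. {\em How many probes does this take?} We assume:
\begin{itemize}
\item[(A1)] The probes are positively homogeneous of degree one.
\item[(A2)] The thresholds are fixed before the interaction and are private, with $|\log\gamma_k|\le T$ for a known $T>0$.
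\end{itemize}
Let $W_K$ be the value \eqref{eq:value} for $\G_B$ under (A1) and (A2).

\begin{theorem}[Finite sample complexity for I-IRL]\label{thm:finite}
Let $B\ge R=R(\eps)$ and $K\ge2$. Then
\begin{equation}\label{eq:finite}
R\Big(1-\frac{\pi R\sqrt K}{2T}\Big)\le W_K\le3\eps+\frac{4T}{\sqrt K}.
\end{equation}
The lower bound is achieved by the scheme of Theorem~\ref{thm:main}(b). Moreover, if $\eps\le1$ and $K\ge T^2/\eps$, then
\begin{equation}\label{eq:late}
W_K\ge\max\Big\{\log(1+\eps),\ \frac{T}{2\pi\sqrt K}\Big\}.
\end{equation}
\end{theorem}

For small $\eps$, the full error $R(\eps)$ therefore persists while $K\ll T^2/\eps$. Beyond $T^2/\eps$ probes, $W_K$ is within universal constant factors of $\eps+T/\sqrt K$. The probes \eqref{eq:probe} satisfy (A1), so the upper bound in \eqref{eq:main} also holds for $W_K$. Letting $T\to\infty$ and then $K\to\infty$ recovers the exact value $R(\eps)$ with exogenous thresholds.

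\section{Example. I-IRL for a Meta-cognitive Radar}\label{sec:radar}
In the beam allocation model of \cite{PKB23}, a radar divides its intensity among $m$ targets under a norm constraint, and the targets' maneuvers determine its utility. Suppose the constraint is
\[
g_w(\beta)=\Big(\sum_{i=1}^mw_i\beta(i)^2\Big)^{1/2}\le\gamma_k,
\]
with secret weights $w_i>0$. One public rule masks all such radars. Let $d=\operatorname{arccosh}(1+\eps)$, round each $\log w_i$ to the nearest multiple of $2d$ to obtain $\hat w$, and use \eqref{eq:scheme} with cover $g_{\hat w}$.

To check \eqref{eq:imit}, note that a supporting pair of $g_{\hat w}$ has $p_i\propto\hat w_ix_i$. Put $r_i=w_i/\hat w_i\in[e^{-d},e^d]$ and $\nu_i=\hat w_ix_i^2/\sum_j\hat w_jx_j^2$. The Cauchy--Schwarz and arithmetic-geometric mean inequalities give the Kantorovich bound
\begin{align*}
\frac{g_w(x)\,p'y}{g_w(y)\,p'x}&\le\Big(\sum_i\nu_ir_i\sum_i\frac{\nu_i}{r_i}\Big)^{1/2}\\
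&\le\sum_i\nu_i\frac{r_i+r_i^{-1}}2\le\cosh d=1+\eps .
\end{align*}
By Theorem~\ref{thm:main}(a), radars in the same rounding cell are indistinguishable. Within a cell, each log cost ratio $\frac12\log(w_j/w_i)$ ranges over an interval of length $2d$. So the adversary's worst case error is at least $d\sim\sqrt{2\eps}$ in {\em every} cell and for every pair of beams. This is asymptotically a fraction $2/\pi$ of the best value over all budgets.

The table evaluates the formulas for the limiting error as $K\to\infty$.
\begin{center}
\begin{tabular}{lccc}
\hline
Violation $\eps$ & $0.001$ & $0.01$ & $0.1$\\
\hline
Threshold scheme \eqref{eq:old} & $0$ & $0$ & $0$\\
Linear budgets, at most & $0.002$ & $0.020$ & $0.182$\\
Rounded weights, at least & $0.045$ & $0.141$ & $0.444$\\
Optimal value $R(\eps)$ & $0.069$ & $0.212$ & $0.603$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Extensions}
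We replaced the margin criterion of I-IRL by the error of the best adversary, and found the exact trade-off between that error and budget violation. Shifting thresholds hides nothing in the long run. Optimizing a cover budget forces an error of order $\sqrt\eps$, and the optimal constant is a centro-affine distance.

Three cases are not covered. Our converse is for causal schemes, so a decision maker that sees all probes in advance might do better under \eqref{eq:adm}. Theorem~\ref{thm:finite} assumes homogeneous probes. Finally, we have not determined the local value at non-regular budgets.

\section{Appendix}
We first reduce the probes \eqref{eq:probe} to two dimensions. Define
\begin{align*}
G(x)&=g(x_1a+x_2b),\qquad x\in\reals^2_+,\\
f(t)&=\max\{x_1+e^tx_2:G(x)\le1\},\qquad F=\log f,\\
L(t,s)&=f(t)\,G(1-s,se^{-t})\ge1 .
\end{align*}
The function $F$ is nondecreasing and $1$-Lipschitz. Monotonicity and subadditivity of $G$ give
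\begin{equation}\label{eq:f}
\max\Big\{\frac1{g(a)},\frac{e^t}{g(b)}\Big\}\le f(t)\le\frac1{g(a)}+\frac{e^t}{g(b)}.
\end{equation}
If a response $\beta$ to $u^t$ has share $s$, then $c_g(u^t,\beta)=u^t(\beta)/f(t)$ and $g(\beta)\ge u^t(\beta)G(1-s,se^{-t})$. Its inefficiency therefore satisfies
\begin{equation}\label{eq:rho}
\rho\ge L(t,s).
\end{equation}
Testing $f(\tilde t)$ with the direction $(1-s,se^{-t})$ gives, for all $t,\tilde t$ and $s\in[0,1]$,
\begin{equation}\label{eq:key}
F(\tilde t)-F(t)\ge H(s,\tilde t-t)-\log L(t,s).
\end{equation}
Also, $H(s,d)\ge sd$ by Jensen's inequality. We write $\theta$ for $\theta(g)$.

\subsection{Proof of Proposition~\ref{prop:margin}}
Here $\rho_k=1$, so \eqref{eq:rho} and \eqref{eq:key} give
\[
F(t_k)-F(t_{k-1})\le\delta s_k\le F(t_{k+1})-F(t_k),
\]
where the formula for $t_k$ is extended to $k=0,K+1$. Summing shows that $\delta\sum_ks_k$ is within $\delta$ of $F(\log K)-F(-\log K)$. By \eqref{eq:f}, this difference is within $e^{|\theta|}/K$ of $\log K-\theta$. \hfill$\blacksquare$

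\subsection{Proof of Theorem~\ref{thm:irl}}
The following lemma shows that a block acts like a single probe $u^\tau$ whose response has exactly the target share.

\begin{lemma}\label{lem:block}
Let $|\theta|\le B$, $\zeta=\min\{\sigma,1-\sigma\}$ and $M\ge4/\zeta^2$. Suppose \eqref{eq:block} is run with any $s_k\in[0,1]$, and that $\rho_k\ge L(t_k,s_k)$. If $\bar\rho$ is the mean of $\rho_1,\dots,\rho_M$, then
\[
L(\tau,\sigma)\le\bar\rho\,\big(1+C\log M/\sqrt M\big),\qquad C=C(\sigma,B).
\]
\end{lemma}

\noindent{\bf Step 1. The iterates are bounded on average.} Put $\mu=M^{-1/2}\le\zeta/2$, $y_k=e^{t_k-\theta}$ and $Y_k=y_k+1/y_k$. By \eqref{eq:f} and monotonicity of $G$,
\[
\rho_k\ge y_k(1-s_k),\qquad\rho_k\ge s_k/y_k .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$,
\begin{align*}
y_{k+1}&\le y_k\big(1-\mu(1-\sigma)+\mu^2\big)+\mu y_k(1-s_k)\\
&\le(1-\mu\zeta/2)y_k+\mu\rho_k .
\end{align*}
In the same way, $1/y_{k+1}\le(1-\mu\zeta/2)/y_k+\mu\rho_k$. Adding the two bounds and summing over $k$ gives
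\[
Y_{M+1}+\frac{\mu\zeta}2\sum_{k=1}^MY_k\le Y_1+2\sqrt M\bar\rho\le4e^B\sqrt M\bar\rho .
\]
With $\bar Y$ the mean of $Y_1,\dots,Y_M$, it follows that
\begin{equation}\label{eq:Y}
\bar Y\le\frac{8e^B\bar\rho}\zeta,\qquad|t_{M+1}|\le B+\log(4e^B\sqrt M\bar\rho).
\end{equation}

\noindent{\bf Step 2. A smooth minorant of $L$.} Let $w$ attain the maximum defining $f(\tau)$. Let $q\ge0$ be a subgradient of $G$ at $(1-\sigma,\sigma e^{-\tau})$. Then
\[
\Psi(t,s)=(w_1+w_2e^t)\big(q_1(1-s)+q_2se^{-t}\big)\le L(t,s),
\]
with equality at $(\tau,\sigma)$. The function $\Psi$ is convex in $t$ and affine in $s$. Moreover $\partial_s\Psi=-\dot\Phi(t)$, where
\[
\Phi(t)=(w_1q_1-w_2q_2)t+w_2q_1e^t+w_1q_2e^{-t}.
\]
We have $w_1\le1/g(a)$, $w_2\le1/g(b)$, $q_1\le g(a)$ and $q_2\le g(b)$. Hence $\Phi(0)\le2e^B$ and $\Phi(t)\ge-|t|$. Also $\ddot\Phi(t)\le e^{t-\theta}+e^{\theta-t}$, which is at most $2Y_k$ between $t_k$ and $t_{k+1}$. Taylor's theorem now gives
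\begin{align*}
\Psi(t_k,\sigma)&=\Psi(t_k,s_k)-(\sigma-s_k)\dot\Phi(t_k)\\
&\le\rho_k+\frac{\Phi(t_k)-\Phi(t_{k+1})}\mu+\mu Y_k .
\end{align*}
Average over $k$ and use convexity in $t$:
\[
L(\tau,\sigma)=\Psi(\tau,\sigma)\le\bar\rho+\frac{2e^B+|t_{M+1}|+\bar Y}{\sqrt M}.
\]
The lemma follows from \eqref{eq:Y} and $\bar\rho\ge1$.

\noindent{\bf Step 3. Chaining.} Put $l_i=\log L(\tau_i,\sigma_i)$ and $l=\sum_{i=1}^{n-1}l_i$. The blocks use all but at most $n-2$ of the probes. By Lemma~\ref{lem:block} and concavity of the logarithm, with $\bar\rho$ now the mean over all $K$ times,
\begin{equation}\label{eq:l}
l\le(n-1)\log\bar\rho+O(\log K/\sqrt K).
\end{equation}
By \eqref{eq:f} and \eqref{eq:key},
\begin{align*}
F(\tau_1)&\ge-\log g(a),\\
F(\tau_{i+1})-F(\tau_i)&\ge H(\sigma_i,d_i)-l_i,\quad1\le i\le n-2,\\
-\log g(b)-F(\tau_{n-1})&\ge\log\sigma_{n-1}-\tau_{n-1}-l_{n-1}.
\end{align*}
The last line is the limit $\tilde t\to\infty$ of \eqref{eq:key}. Summing yields $\theta\le\theta^++l$, where
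\[
\theta^+=\tau_{n-1}-\log\sigma_{n-1}-\sum_{i=1}^{n-2}H(\sigma_i,d_i).
\]
In the reverse direction,
\begin{align*}
F(\tau_{n-1})&\ge\tau_{n-1}-\log g(b),\\
F(\tau_i)-F(\tau_{i+1})&\ge H(\sigma_{i+1},-d_i)-l_{i+1},\\
-\log g(a)-F(\tau_1)&\ge\log(1-\sigma_1)-l_1 .
\end{align*}
Summing yields $\theta\ge\theta^--l$, where
\[
\theta^-=\tau_{n-1}+\log(1-\sigma_1)+\sum_{i=1}^{n-2}H(\sigma_{i+1},-d_i).
\]
Let $\phi=\pi/2n$. Then $\sigma_{n-1}=1-\sigma_1=\cos^2\phi$, so \eqref{eq:est} is the midpoint of $\theta^+$ and $\theta^-$. By Cauchy--Schwarz,
\begin{align*}
&e^{H(\sigma_i,d_i)+H(\sigma_{i+1},-d_i)}\\
&\quad\ge\Big(\sqrt{(1-\sigma_i)(1-\sigma_{i+1})}+\sqrt{\sigma_i\sigma_{i+1}}\Big)^2=\cos^2\phi .
\end{align*}
Thus $\theta^+-\theta^-\le2n\log\sec\phi$, and $|\hat\theta-\theta|\le n\log\sec\phi+l$. Combine this with \eqref{eq:l}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}
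Write $\lambda=1+\eps$ and $R=R(\eps)$.

\noindent{\bf Statement (a).} The set $U=\{x:u_k(x)\ge u_k^*\}$ is closed, convex and upward closed, and it excludes $0$. So $\tilde\beta_k$ is well defined and nonzero. Also $u_k(\tilde\beta_k)=u_k^*$, since otherwise $\tilde\beta_k$ could be scaled down within $U$.

The map $z\mapsto h(|z_1|,\dots,|z_m|)$ is a norm. Separate $U$ from the open ball of radius $h(\tilde\beta_k)$ in this norm. After scaling, this gives $p$ with $p'y\le h(y)$ on $\reals_+^m$ and $p'y\ge h(\tilde\beta_k)$ on $U$. Since $U$ is upward closed, $p\ge0$. Hence $(\tilde\beta_k,p)$ is a supporting pair.

Let $y$ be a naive response. Then $y\in U$, so $p'y\ge p'\tilde\beta_k>0$, and \eqref{eq:imit} gives $g(\tilde\beta_k)\le\lambda g(y)\le\lambda\gamma_k$. By \eqref{eq:dual}, $c_k=\gamma_k$. Therefore $v_k\le\eps$.

The response \eqref{eq:scheme} depends on $(g,\gamma_k)$ only through $u_k^*$. By \eqref{eq:dual}, another budget $\tilde g$ has the same naive utility when its threshold is $c_{\tilde g}(u_k,\tilde\beta_k)$. This proves (a).

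\noindent{\bf A two-point bound.} Suppose $g_0,g_1\in\mathcal H$ both imitate $h$ with factor $\lambda$. Let $\xi_k$ maximize $u_k$ over $\{h\le1\}$, and give $g_j$ the thresholds $c_{g_j}(u_k,\xi_k)$. By \eqref{eq:dual}, both budgets have $u_k^*=u_k(\xi_k)$. Under \eqref{eq:scheme}, the whole interaction then has the same law for both, whatever the adversary does. The triangle inequality gives
\begin{equation}\label{eq:two}
V_K(\mathcal H,\eps)\ge\tfrac12|\theta(g_1)-\theta(g_0)|.
\end{equation}

\noindent{\bf Statement (b), lower bound.} Let $h=\|\cdot\|_2$. Its supporting pairs are $(x,x/\|x\|_2)$. Define
\begin{equation}\label{eq:ga}
g^a(y)=\sup\ \lambda^{1-n}(x_0'x_1)\cdots(x_{n-2}'x_{n-1})(x_{n-1}'y).
\end{equation}
The supremum is over $n\ge1$ and unit vectors $x_1,\dots,x_{n-1}\in\reals^m_+$, with $x_0=a$; the term for $n=1$ is $a'y$.

As a supremum of nonnegative linear functions, $g^a$ is convex, homogeneous and nondecreasing. Clearly $g^a\le h$ and $g^a(a)=1$. Appending a unit vector $x\ge0$ to a chain shows that
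\[
g^a(y)\ge\lambda^{-1}g^a(x)\,x'y,
\]
which is \eqref{eq:imit}.

Any unit vector $y\ge0$ makes an angle at most $\pi/2$ with $a$. Equally spaced points on the arc from $a$ to $y$ give $g^a(y)\ge\lambda^{1-n}\cos^n(\pi/2n)$ for every $n$. Hence
\begin{equation}\label{eq:sandwich}
e^{-R}h\le g^a\le h,
\end{equation}
and $g^a\in\G$. For $y=b$, the $n$ angles of any chain lie in $[0,\pi/2]$ and sum to at least $\pi/2$. Since $\log\cos$ is concave and decreasing, their cosines have product at most $\cos^n(\pi/2n)$. This vanishes for $n=1$. Therefore $g^a(b)=e^{-R}$ and $\theta(g^a)=-R$.

Define $g^b$ by exchanging $a$ and $b$. Then $\theta(g^b)=R$, and \eqref{eq:two} gives $V_K(\G_B,\eps)\ge R$. By \eqref{eq:sandwich}, the thresholds used lie in $[e^{-R},1]$.

\noindent{\bf Statement (b), upper bound.} For an admissible scheme, $\rho_k\le1+v_k$ and \eqref{eq:adm} give $\E\bar\rho\le1+\eps$. Hence $\E\log\bar\rho\le\log(1+\eps)$. Apply Theorem~\ref{thm:irl} with the minimizing $n$ in \eqref{eq:R}. This step does not use $B\ge R$.

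\noindent{\bf Statement (c).} Near any $\eps>0$, only finitely many $n$ matter in \eqref{eq:R}. So $R$ is continuous and strictly increasing, and it maps $(0,\infty)$ onto $(0,\infty)$. The inequality $R(\eps)\ge r$ says that $(1+\eps)^{n-1}\ge e^r\cos^n(\pi/2n)$ for all $n\ge2$, that is, $\eps\ge\eps^*(r)$. Apply (b) for $\eps\le\eps^*(r)$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:local}}
Rescaling $a$ and $b$ shifts $\theta$ by a known constant, so assume $a,b\in\Delta$. For small $\xi>0$, let $P_\xi(x)=(1-\xi)x+\xi\one/m$. This map sends $\Delta$ into its relative interior. By uniform continuity of \eqref{eq:metric}, it changes lengths by a factor $1+o(1)$ as $\xi\to0$.

\noindent{\bf Statement (a).} Compose the distance from $a$ with $P_\xi$, mollify at a scale much smaller than $\xi$, and multiply by a constant slightly below one. This gives a smooth function $\varphi$ on $\Delta$ and a constant $\kappa<1$ such that
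\[
\varphi(b)-\varphi(a)\ge\Omega-\delta,\qquad|\nabla\varphi(x)'z|\le\kappa|z|_x
\]
for all $x\in\Delta$ and $z$ with $\one'z=0$. Extend $\varphi$ to be homogeneous of degree zero. Put
\[
\omega=\sqrt{2\eps},\qquad h=g_0e^{\omega\varphi},\qquad g_1=g_0e^{2\omega\varphi}.
\]
As $\eps\to0$, both functions converge to $g_0$ in $C^2$ at the points of $\Delta$, uniformly. For small $\eps$ they are therefore strongly convex on $\Delta$ and have positive partial derivatives. By homogeneity they are budgets, and they lie in $\N_r$. The claim about $\theta$ is immediate.

Let $g\in\{g_0,g_1\}$, so that $h=ge^{\pm\omega\varphi}$. If $(x,p)$ is a supporting pair of $h$, then increasing one coordinate of $x$ shows that $p\le\nabla h(x)$. Thus \eqref{eq:imit} follows if
\[
Q=\frac{g(x)\,\nabla h(x)'y}{g(y)\,h(x)}\le1+\eps\quad\text{for all }x,y\in\Delta .
\]
Put $D=[g(y)-g(x)-\nabla g(x)'(y-x)]/g(x)$. Euler's identity and $\nabla\varphi(x)'x=0$ give
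\[
Q-1=\frac{g(x)}{g(y)}\big[\pm\omega\nabla\varphi(x)'(y-x)-D\big].
\]
By strong convexity, the bracket is negative unless $\|y-x\|_2=O(\omega)$. In that range, uniformly in $x$ and $y$, we have $g(x)/g(y)=1+o(1)$ and $D=(\frac12+o(1))|y-x|_x^2$. Maximizing over $|y-x|_x$ gives
\[
Q-1\le(1+o(1))\kappa^2\omega^2/2\le\eps
\]
for small $\eps$. The bound on $V_K$ follows from \eqref{eq:two}.

\noindent{\bf Statement (b).} Take a nearly shortest path from $a$ to $b$, apply $P_\xi$, and subdivide the image finely. Add $a$ and $b$ as end points. This gives points $a=a_0,a_1,\dots,a_J=b$, with $a_1=P_\xi(a)$ and $a_{J-1}=P_\xi(b)$.

For each ordered pair $(x,y)$ of adjacent points, we choose $\alpha(x,y)>0$ such that
\begin{equation}\label{eq:alpha}
g(z_1x+z_2y)\ge g(x)\big(z_1+\alpha(x,y)z_2\big)
\end{equation}
for all $z\in\reals_+^2$ and $g\in\N_r$. There are two cases.
\begin{itemize}
\item If $x$ is an end point, then $y\ge(1-\xi)x$. By monotonicity, $\alpha=1-\xi$ works.
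\item Otherwise $x$ has positive coordinates. If finite convex functions converge pointwise on an open convex set, their subgradients at a point of differentiability of the limit converge to its gradient \cite[Theorem 24.5]{Roc70}. So any fixed $\alpha$ slightly below $\nabla g_0(x)'y/g_0(x)$ works once $r$ is small.
\end{itemize}
Put $S_j=-\log[\alpha(a_{j-1},a_j)\alpha(a_j,a_{j-1})]$. Decreasing the $\alpha$'s slightly, we may assume $S_j>0$. For the two end links, $S_j=O(\xi)$. For the other links, Taylor's theorem gives
\[
-\log\frac{(\nabla g_0(x)'y)(\nabla g_0(y)'x)}{g_0(x)g_0(y)}=(1+o(1))|y-x|_x^2
\]
as the mesh tends to zero. Choosing $\xi$, the mesh, the $\alpha$'s and $r$ in this order, we obtain $\sum_j\sqrt{S_j}\le\Omega+\delta$.

Consider one link $(x,y)$, with parameter $S$. Define the probes and $F,L$ using $(x,y)$ in place of $(a,b)$. Let $n=\lceil\sqrt{S/2\eps}\,\rceil$ and $\sigma_i=i/n$. Put $\tau_0=\log\alpha(x,y)$ and $\tau_n=-\log\alpha(y,x)$, so that $\tau_n-\tau_0=S$. By \eqref{eq:alpha},
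\[
F(\tau_0)=-\log g(x),\qquad F(\tau_n)=\tau_n-\log g(y),
\]
and hence $L(\tau_0,0)=L(\tau_n,1)=1$.

Run blocks with targets $\sigma_1,\dots,\sigma_{n-1}$ to obtain $\tau_1,\dots,\tau_{n-1}$. With $l_i=\log L(\tau_i,\sigma_i)$ and $d_i=\tau_{i+1}-\tau_i$, \eqref{eq:key} gives
\[
\sigma_id_i-l_i\le F(\tau_{i+1})-F(\tau_i)\le\sigma_{i+1}d_i+l_{i+1}
\]
for $0\le i<n$. Summing shows that $\tau_n-\frac12\sum_i(\sigma_i+\sigma_{i+1})d_i$ estimates $\log(g(y)/g(x))$ with error at most $S/2n+\sum_{i=1}^{n-1}l_i$.

Give all blocks of all links the same length, and add the $J$ estimates. The cost ratios of the links are bounded on $\N_r$, so Lemma~\ref{lem:block} applies uniformly. As in \eqref{eq:l}, the expected total error is at most
\[
\sum_{j=1}^J\Big[(n_j-1)\eps+\frac{S_j}{2n_j}\Big]+o(1)\le\sqrt{2\eps}\sum_{j=1}^J\sqrt{S_j}+o(1)
\]
as $K\to\infty$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:first}}
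\noindent{\bf Lower bound.} Let $\lambda=1+\eps$. Choose $p$ with positive entries and $p'a=p'b=1$. Obtain two linear budgets by dividing the entries of $p$ by $\lambda$, either on the support of $a$ or on that of $b$. They have $\theta=\pm\log\lambda$, and each satisfies $g(x)\le p'x\le\lambda g(x)$.

Let both respond with the same maximizer of $u_k$ over $\{x:p'x\le\lambda\gamma_k\}$. This set contains $\{g\le\gamma_k\}$, so $c_k\ge\gamma_k$. Also $g(\beta_k)\le\lambda\gamma_k$. Hence $v_k\le\eps$. The two budgets produce the same data from the same thresholds, which proves the bound.

\noindent{\bf Upper bound.} Define $L$ using the linear function $G(x)=g(a)x_1+g(b)x_2$. Then
\[
L(\tau,1/2)=\big(1+e^{|\tau-\theta|}\big)/2 .
\]
If $g$ is linear, \eqref{eq:rho} holds for the probes \eqref{eq:probe}.

If $g$ is arbitrary and probes need not be quasi-concave, put $u_a(\beta)=\max\{z:za\le\beta\}$ and define $u_b$ likewise. Use the probe $u=\max\{u_a,e^tu_b\}$. Record $s=0$ if $u(\beta)=u_a(\beta)$, and $s=1$ otherwise. Then $c_g(u,\beta)=u(\beta)\min\{g(a),e^{-t}g(b)\}$ and $g(\beta)\ge u(\beta)G(1-s,se^{-t})$. So \eqref{eq:rho} holds again.

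In both cases run one block with $\sigma=1/2$ and $M=K$. Lemma~\ref{lem:block} gives
\[
|\tau-\theta|\le\log(2\bar\rho-1)+O(\log K/\sqrt K).
\]
Take expectations and use Jensen's inequality. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:finite}}
\noindent{\bf Lower bound in \eqref{eq:finite}.} We use Le Cam's two-point method \cite[Ch.~2]{Tsy09} with the budgets $g^a,g^b$ of \eqref{eq:ga}. Draw the $\log\gamma_k$ independently from the density $\psi^2$, where $\psi(z)=T^{-1/2}\cos(\pi z/2T)$ on $[-T,T]$ and $\psi=0$ elsewhere. The worst case over fixed thresholds is at least the average under this law.

Given $u_k$, the response is a function of
\[
\log u_k^*=\log\gamma_k+\log\max\{u_k(x):g(x)\le1\},
\]
where we used (A1). By \eqref{eq:sandwich}, the last term differs between $g^a$ and $g^b$ by some $d$ with $|d|\le R$. Conditional on the past and on $u_k$, the Hellinger affinity of the two laws of $\log u_k^*$ is therefore
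\[
1-\tfrac12\|\psi-\psi(\cdot-d)\|_2^2\ge1-\tfrac12d^2\|\dot\psi\|_2^2\ge1-\frac{\pi^2R^2}{8T^2}.
\]
Integrating out one time step after another shows that the affinity $A$ of the two laws of the whole interaction is at least $1-K\pi^2R^2/(8T^2)$. Their total variation distance thus satisfies
\[
\mathrm{TV}\le\sqrt{2(1-A)}\le\frac{\pi R\sqrt K}{2T}.
\]
Since $\theta(g^b)-\theta(g^a)=2R$, the two expected errors sum to at least $2R(1-\mathrm{TV})$.

\noindent{\bf Upper bound in \eqref{eq:finite}.} Group the times into $P=\lfloor K/2\rfloor\ge K/3$ pairs. In each pair use $u_a$ and $u_b$, in an order set by an independent fair coin. For the probe $u_a$ we have $c_k=u_a(\beta_k)g(a)$, and similarly for $u_b$. Moreover $|\log c_k-\log\gamma_k|\le v_k$ by \eqref{eq:viol}.

Let $\hat\theta$ be the average over pairs of $\log u_a-\log u_b$, evaluated at the respective responses. Then
\[
|\hat\theta-\theta|\le\frac1P\Big|\sum_{j=1}^P\varsigma_j\log\frac{\gamma_{2j-1}}{\gamma_{2j}}\Big|+\frac1P\sum_{k=1}^Kv_k,
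\]
where the $\varsigma_j$ are independent fair signs. By (A2) and \eqref{eq:adm}, the expectation is at most $2T/\sqrt P+K\eps/P\le4T/\sqrt K+3\eps$.

\noindent{\bf Proof of \eqref{eq:late}.} The bound $\log(1+\eps)$ follows from Proposition~\ref{prop:first}. For $\eps\le1$, the inequalities $n-1\ge n/2$, $\log(1+\eps)\ge\eps\log2$ and $\log\sec x\ge x^2/2$ give
\[
R(\eps)\ge\tfrac\pi2\sqrt{\eps\log2}\ge\sqrt\eps .
\]
So if $K\ge T^2/\eps$, there is $\eps_1\le\eps$ with $R(\eps_1)=T/(\pi\sqrt K)$. An $\eps_1$-admissible scheme is $\eps$-admissible. The lower bound in \eqref{eq:finite} at $\eps_1$ gives $W_K\ge T/(2\pi\sqrt K)$. \hfill$\blacksquare$

\end{document}
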